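# Time-Averaged Safety and Stationarity for Every Agent in O(log N) Iterations: Constrained Multi-agent Reinforcement Learning under Summable Influence and a Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constrained multi-agent reinforcement learning (CMARL) under coupled policies, with one safety constraint for each of $N$ agents. Convergence bounds for the team as a whole allow particular agents to remain unsafe. We give a local, sample-based primal-dual algorithm with a guarantee for every agent. The policies are assumed smooth, and discounting must outweigh the growth of neighborhoods. The network is otherwise arbitrary and may be an expander. After $e^{\tilde O(1/\epsilon)}\log N$ iterations, with high probability, every agent's multiplier-scaled stationarity residual is $O(\epsilon)$ on average over time. Under a uniform Mangasarian–Fromovitz condition, the same holds for every agent's constraint violation. For this safety guarantee, $\Omega(\log N)$ iterations are necessary for any algorithm that communicates over a bounded number of hops per iteration. Exponential dependence on $1/\epsilon$ is necessary for methods that follow their gradients with bounded, arbitrarily chosen step sizes. On networks of polynomial growth, we obtain per-agent bounds in expectation that are polynomial in $1/\epsilon$ and independent of $N$.

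## I. Introduction

In a wireless network or a traffic grid, every agent has its own budget or safety requirement. Meeting these requirements on average over the agents is not enough. A scalable learning algorithm should meet each of them, using local information, in a time that barely grows with the network.

Scalable methods for networked reinforcement learning rest on the decay of influence with distance [2]. Ying et al. [3] extended this approach to CMARL. Dai et al. [1] allowed each policy to depend on the states and parameters of nearby agents. They proved approximate stationarity of the joint policy, with constants polynomial in $N$, and left a rate for constraint violation open. Later work gives size-independent bounds on stationarity averaged over agents [4], and treats team-level optimality and aggregate violation [5]. Passing from an average over agents to a specified agent can cost a factor of $N$.

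Individual guarantees are known in more special settings. Zhou et al. [6] bound the worst agent's time-averaged Nash gap, up to a localization error governed by an assumed decay of local potentials. Babichenko and Tamuz [7] bound each player's number of better responses in potential games on graphs of subexponential growth. Balliu et al. [8] find local optima of known discrete potentials on bounded-degree graphs in polylogarithmically many rounds, in a model with unlimited local computation. None of these treats safety constraints.

General networks present two obstacles. First, improvements made far away can keep one agent from settling while the team objective rises. This happens for better responses on binary trees [7], and for gradient-like equations in three or more dimensions [9]. Second, individual Lagrange multipliers can grow as a power of $N$, even with a uniform Slater margin (Remark 1).

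The main contributions are as follows. The upper bounds assume bounded rewards, smooth policies, local message delivery, and summable influence (Assumptions 1–3).

1. We propose a layered event-triggered primal-dual (LEPD) algorithm. Each agent keeps one scalar priority, which increases while it is unsettled. Thin level sets of the priorities take turns pausing and switching off their multipliers. This removes both obstacles without requiring the network to split into small pieces.
2. After $e^{\tilde O(1/\epsilon)}\log N$ iterations, every agent's time-averaged scaled stationarity residual is $O(\epsilon)$. Under a constraint qualification (Assumption 4), so is its time-averaged violation (Theorem 1). No bound on the optimal multipliers is assumed. With tightened thresholds, the uniform mixture of the iterates satisfies all $N$ constraints exactly (Corollary 1).
3. On networks of subexponential growth, pauses are unnecessary. Each agent's expected number of parameter changes is bounded independently of $N$ and of the length of the run (Theorem 2).
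4. Individual safety requires information to travel $\Omega(\log N)$ hops, whatever the algorithm (Theorem 3). Among gradient-following methods with bounded steps, the exponential dependence on $1/\epsilon$ is unavoidable, and our exponent for unconstrained problems on grids is optimal (Theorem 4).

We borrow distance-weighted potentials from [7], shifted layers from Baker [10], and multiplicative weights from the literature surveyed in [11]. The new step is to take the layers from the level sets of the multiplicative weights themselves. Theorem 3 uses a high-girth argument of the kind used for local linear programming [12].

Section II introduces network notation, and Section III formulates the problem. Section IV presents the algorithm, Section V states the results, and Section VI concludes. Sections VII and VIII contain the proofs.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, $P_X$ is the projection onto $X$, and $x_+=\max\{x,0\}$. We write $\nabla_j$ for $\nabla_{\theta_j}$ and $\mathbf 1[\cdot]$ for an indicator.

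## II. Network Preliminaries

The agents $\mathcal N=\{1,\dots,N\}$ are the vertices of a connected undirected graph with distance $d_{ij}$. Let $\mathcal N_i^r=\{j:d_{ij}\le r\}$, and define
$$\mathrm{vol}(\beta)=\max_i\sum_j e^{-\beta d_{ij}}=\max_i\,(1-e^{-\beta})\sum_{r\ge0}e^{-\beta r}|\mathcal N_i^r| .$$

A family of networks has *subexponential growth* if $|\mathcal N_i^r|\le e^{o(r)}$ uniformly over the family. Then $\mathrm{vol}(\beta)$ is bounded independently of $N$ for each $\beta>0$. The family has *polynomial growth of degree $d$* if $|\mathcal N_i^r|=O(r^d)$ uniformly. Then $\mathrm{vol}(\beta)=O(\beta^{-d})$ for $\beta\le1$.

## III. CMARL Problem under Coupled Policies

### A. Problem formulation

We use the model of [1]. Agent $i$ has finite state and action spaces, an objective reward $f_i(s_i,a_i)$, and a constraint reward $g_i(s_i,a_i)$. The initial joint state has an arbitrary law $\rho$. Given the current states, the agents draw their actions independently from coupled policies
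$$\pi_i\big(a_i\mid s_{\mathcal N_i^{\kappa_p}},\theta_{\mathcal N_i^{\kappa_p}}\big),\qquad \kappa_p\ge1 .$$
Their next states are drawn independently from $\mathcal P_i(\cdot\mid s_{\mathcal N_i^1},a_i)$. Each $\theta_i$ lies in a closed convex Euclidean set $\Theta_i$, and $\Theta=\prod_i\Theta_i$. The policies are positive and twice continuously differentiable in $\theta$.

For $\gamma\in(0,1)$, let
$$F_i(\theta)=\mathbb E\sum_{t\ge0}\gamma^tf_{i,t},\qquad G_i(\theta)=\mathbb E\sum_{t\ge0}\gamma^tg_{i,t},$$
where $f_{i,t}$ and $g_{i,t}$ are the rewards at time $t$. The problem is to maximize $\sum_iF_i(\theta)$ subject to $G_i(\theta)\ge c_i$ for all $i$. Its Lagrangian is
$$\mathcal L(\theta,\mu)=\sum_i\big[F_i(\theta)+\mu_i(G_i(\theta)-c_i)\big],\qquad \mu\in[0,\mu_{\max}]^N .$$
We do not divide by $N$, since that would make individual gradients small merely because the network is large. A superscript $H$ means that the sums over time are restricted to $t<H$.

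### B. Individual residuals

**Assumption 1 (Summable influence).** There are $A,b\ge1$ with $\gamma b^{\kappa_p}<1$ such that $|\mathcal N_i^r|\le Ab^r$ for all $i$ and $r$.

On families of subexponential growth, this holds for every $\gamma$. On any network of maximum degree $\Delta\ge3$, it holds when $\gamma(\Delta-1)^{\kappa_p}<1$. It keeps the total influence of one agent bounded, and a condition of the same type is used in [4]. Put
$$D=Ab,\qquad q=(\gamma^{1/\kappa_p}/b)^{1/2},$$
so that $|\mathcal N_i^1|\le D$ and $\gamma^{1/\kappa_p}<q<1/b$.

**Definition 1.** The dual and primal residuals of agent $i$ are
$$\mathcal X_i=\max_{\mu'\in[0,\mu_{\max}],\,|\mu'-\mu_i|\le1}(G_i-c_i)(\mu_i-\mu'),\qquad 
\mathcal Y_i=\max_{\theta'\in\Theta_i,\,\|\theta'-\theta_i\|\le1}\langle\nabla_i\mathcal L,\theta'-\theta_i\rangle .$$
With $\Lambda_i=1+\sum_kq^{d_{ik}}\mu_k$, its *scaled stationarity residual* and its *violation* are
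$$\mathcal R_i=\mathcal X_i+\mathcal Y_i/\Lambda_i,\qquad \mathcal V_i=(c_i-G_i)_+ .$$

The quantities $\mathcal X_i$ and $\mathcal Y_i$ are single-agent versions of the two residuals in [1, Definition 1]. Scaling by the size of the multipliers is customary in nonlinear programming [13]. For fixed $\mu_{\max}$, it changes the residual by at most a factor independent of $N$.

### C. Coupled policy gradient

Define the cumulative score
$$\zeta_{j,t}=\sum_{u\le t}\ \sum_{l\in\mathcal N_j^{\kappa_p}}\nabla_j\log\pi_l\big(a_{l,u}\mid s_{\mathcal N_l^{\kappa_p},u},\theta_{\mathcal N_l^{\kappa_p}}\big).$$

**Lemma 1.** The law of $(s_{k,t},a_{k,t})$ depends only on the $\theta_j$ with $d_{jk}\le\kappa_p(t+1)$. Moreover,
$$\nabla_j\mathcal L^H(\theta,\mu)=\mathbb E\Big[\sum_{t<H}\gamma^t\zeta_{j,t}\sum_{k\in\mathcal N_j^{\kappa_p(t+1)}}(f_{k,t}+\mu_kg_{k,t})\Big].\tag{1}$$

The proof is in Section VIII-A. In particular, $F_k^H$ and $G_k^H$ depend only on parameters within $\kappa:=\kappa_pH$ hops of $k$.

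## IV. LEPD Algorithm

**Assumption 2 (Local information).** The agents share an iteration counter and can sample independent trajectories from $\rho$. Within an iteration, each agent receives parameter changes and score terms from its $\kappa_p$-hop neighbors, the signals $f_{k,t}+\mu_kg_{k,t}$ from its $\kappa$-hop neighbors, and one scalar from each direct neighbor.

Thus parameters are delivered locally. We do not use the network-wide push-sum estimates of [1].

### A. Event-triggered stages

A *stage* consists of $M_0$ iterations with a fixed set $\mathcal M$ of *mobile* agents and a fixed set $\mathcal O$ of agents whose multipliers are *on*. We require
$$\mathcal N_k^\kappa\subseteq\mathcal M\quad\text{for every }k\in\mathcal O.\tag{2}$$
Iteration $m$ has three steps.

**Step 1. Multiplier update.** The agents execute $\pi_{\theta_m}$ for $K$ trajectories of length $H$. Agent $k$ computes the empirical mean $\hat G_{k,m}$ of $\sum_{t<H}\gamma^tg_{k,t}$ and sets
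$$\mu_{k,m}=\mathbf 1[k\in\mathcal O]\;\mu_{\max}\,P_{[0,1]}\big((c_k-\hat G_{k,m})/\epsilon\big).\tag{3}$$

**Step 2. Gradient estimation.** The agents draw $K$ fresh trajectories. Agent $j$ averages the bracket in (1), with $\mu=\mu_m$, to obtain $\hat g_{j,m}$.

**Step 3. Triggered policy update.** Agent $j$ computes the trial step
$$\sigma_{j,m}=P_{\Theta_j}(\theta_{j,m}+\eta\hat g_{j,m})-\theta_{j,m}.$$
It *moves*, setting $\theta_{j,m+1}=\theta_{j,m}+\sigma_{j,m}$, if $j\in\mathcal M$ and $\|\sigma_{j,m}\|\ge\eta\epsilon$. Otherwise it keeps its parameter.

Write $U=1+\mu_{\max}$ and $S=1+\mu_{\max}/\epsilon$. We use
$$H=\lceil C_1\ln(1/\epsilon)\rceil,\qquad \eta=\frac{1}{C_2S},\qquad K=\lceil C_3S^2\epsilon^{-2}\ln(M_0/\epsilon)\rceil,\tag{4}$$
where $C_1,C_2,C_3$ are sufficiently large constants, chosen in this order.

### B. Priorities and layers

Set
$$n=\lceil1/\epsilon\rceil,\quad Q=2D/\epsilon,\quad \Gamma=Q^{\kappa n},\quad M_0=\lceil\Gamma US\epsilon^{-3}\rceil,\quad J=\lceil\epsilon^{-1}\ln(2N/\delta)\rceil .$$

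The algorithm has two modes.

- In *stationarity mode*, $\mu_{\max}\ge0$ is arbitrary. An agent records an *alarm* at each iteration in which it moves.
- In *safety mode*, $\mu_{\max}=\Gamma/\epsilon$. An agent records an alarm at each iteration in which it moves or its multiplier equals $\mu_{\max}$.

> **Algorithm 1: LEPD**
>
> Choose any $\theta_1\in\Theta$, and give every agent priority $\omega_j=1$. Repeat the following for $J$ epochs.
>
> 1. Each agent computes its level $\ell_j=\lfloor\kappa^{-1}\log_Q\omega_j\rfloor$.
> 2. For $\nu=0,\dots,n-1$, let $p_j=(\ell_j-\nu)\bmod n$, and run one stage with
> $$\mathcal M=\{j:1\le p_j\le n-2\},\qquad \mathcal O=\{j:2\le p_j\le n-3\}.$$
> 3. Let $x_j$ be the fraction of this epoch's iterations in which $j$ recorded an alarm. Simultaneously replace each $\omega_j$ by
> $$\omega_j^+=\max\Big\{(1+x_j)\,\omega_j,\ \frac2Q\max_{k\in\mathcal N_j^1}\omega_k\Big\}.\tag{5}$$
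>
> Output the $M=JnM_0$ iterates $(\theta_m,\mu_m)$.

The network size enters only through the number of epochs. The paused layers divide the truncated problem into noninteracting blocks. A block may contain almost the whole network, but its priorities differ by at most the factor $\Gamma$. An ordinary ascent argument within each block therefore controls the priority-weighted number of alarms.

**Remark 1.** Consider maximizing $\sum_ky_k$ over $y\in[-1,1]^N$ on a complete binary tree, subject to $y_{\rm root}\le0$ and $y_k\le\frac34y_{{\rm parent}(k)}$. The point $y\equiv-1$ has Slater margin $1/4$. At the optimum $y=0$, however, $\mu_k=1+\frac34\sum_{l\text{ child of }k}\mu_l$. The root multiplier thus has order $N^{\log_2(3/2)}$. Switching off layers of multipliers interrupts this accumulation.

## V. Convergence Results

**Assumption 3 (Boundedness).** For all agents and all arguments,
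$$|f_i|,\ |g_i|,\ |c_i|\le R,\qquad \|\nabla_j\log\pi_i\|\le B,\qquad \|\nabla_j\nabla_l\log\pi_i\|\le L .$$

A stationary point of a nonconvex penalized problem need not be feasible. For the safety statements only, we use a uniform Mangasarian–Fromovitz condition.

**Assumption 4 (Constraint qualification).** There is $\xi\in(0,1)$ with the following property. For each $\theta\in\Theta$, some direction $v$ satisfies $\theta+v\in\Theta$, $\max_j\|v_j\|\le1$, and
$$\langle\nabla G_k(\theta),v\rangle\ge\xi\quad\text{whenever }G_k(\theta)\le c_k+\xi .$$

For example, this holds if the $\Theta_j$ have uniformly bounded diameters, the $G_k$ are concave, and some $\theta^\circ$ satisfies all constraints with a uniform margin. One takes $v$ proportional to $\theta^\circ-\theta$. The algorithm never uses $v$.

From now on, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $A,b,\gamma,\kappa_p,R,B,L$, and on $\xi$ when Assumption 4 is used. They never depend on $N,\epsilon,\delta$ or $\mu_{\max}$. We take $\epsilon\le\epsilon_0$ for a sufficiently small such constant $\epsilon_0\le1/5$. A subscript $m$ denotes evaluation at $(\theta_m,\mu_m)$.

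### A. Main results

**Theorem 1 (Guarantees for every agent).** Suppose Assumptions 1–3 hold, and let $\delta\in(0,1)$. Algorithm 1 performs
$$M\le U^2\exp\big(C\epsilon^{-1}\ln^2(1/\epsilon)\big)\,\ln(2N/\delta)$$
iterations, with $K$, $H$ and $\kappa$ independent of $N$.

(i) In stationarity mode, with probability at least $1-\delta$,
$$\max_{i\in\mathcal N}\frac1M\sum_{m=1}^M\mathcal R_{i,m}\le C\epsilon .$$

(ii) Suppose Assumption 4 also holds. In safety mode, with probability at least $1-\delta$,
$$\max_{i\in\mathcal N}\frac1M\sum_{m=1}^M\big(\mathcal R_{i,m}+\mathcal V_{i,m}\big)\le C\epsilon .$$
In this mode $U^2$ is absorbed by the exponential factor, and $\frac1{MN}\sum_{m,i}\mathbb E\Lambda_{i,m}\le C$.

The last bound shows that the scaling factors are of constant size on average, although the cap $\mu_{\max}$ is large.

**Corollary 1 (Exact feasibility of the mixture).** Suppose Assumptions 1–4 hold. Run safety mode with thresholds $c_i+C\epsilon$ for a suitable $C$. With probability at least $1-\delta$,
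$$\frac1M\sum_{m=1}^MG_i(\theta_m)\ge c_i\qquad\text{for all }i .$$
Hence drawing one common index $m$ uniformly and executing $\pi_{\theta_m}$ satisfies all the original constraints.

**Theorem 2 (Size-independent bounds).** Suppose Assumptions 1–3 hold. Run a single stage of any length $M_0=M$, with $\mathcal M=\mathcal O=\mathcal N$ and the tuning (4). Let
$$M_\star=US\epsilon^{-2}\,\mathrm{vol}(c\epsilon/U).$$

(i) For every agent $i$, the expected number of iterations in which it moves or has $\mathcal R_{i,m}>C\epsilon$ is at most $CM_\star$. Moreover,
$$\frac1M\sum_{m=1}^M\mathbb E\,\mathcal R_{i,m}\le C\epsilon\,(1+M_\star/M).$$

(ii) If Assumption 4 holds and $\mu_{\max}\ge C\,\mathrm{vol}(c)$, both statements hold with $\mathcal R_{i,m}+\mathcal V_{i,m}$ in place of $\mathcal R_{i,m}$.

Under subexponential growth, $M_\star$ and the required cap are bounded independently of $N$. Under polynomial growth of degree $d$, a fixed cap gives $M_\star=O(\epsilon^{-(d+3)})$. For unconstrained problems, $\mu_{\max}=0$ gives $M_\star=O(\epsilon^{-(d+2)})$.

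For the lower bounds, call an algorithm *$r$-local* if the law of each agent's parameter sequence depends on the thresholds $c_k$ only through those within $r$ hops. Such an algorithm may know the graph and the rest of the model, and may use shared randomness.

**Theorem 3 (The logarithm is necessary for safety).** Consider any 3-regular network of girth at least $2r+4$, and any $r$-local algorithm producing $M$ iterates. There is an instance satisfying Assumptions 1, 3 and 4 with absolute constants on which
$$\max_i\frac1M\sum_{m=1}^M\mathbb E\,\mathcal V_{i,m}\ge c_*,$$
where $c_*>0$ is an absolute constant.

There are arbitrarily large 3-regular graphs of girth $\Omega(\log N)$ [14]. In LEPD, information travels $O(\kappa)$ hops per iteration. For fixed small $\epsilon$ and fixed small $\delta$, the order $\log N$ in Theorem 1(ii) is therefore optimal among algorithms whose range per iteration is bounded independently of $N$.

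Call an algorithm *gradient-following* if it changes each coordinate by its exact partial derivative times a step size in $[0,1/D]$. The step sizes may vary across coordinates and iterations. They may be random and may be chosen with full knowledge of the instance.

**Theorem 4 (Dependence on accuracy).** For every network with $\max_i|\mathcal N_i^1|\le D$, every agent $o$, and every integer $r\ge1$, there is an unconstrained instance with two-action log-linear coupled policies and the following property. It satisfies Assumption 3 with constants depending only on $D$, and every gradient-following algorithm started at $\theta_1=0$ has
$$\max_i\frac1M\sum_{m=1}^M\mathbb E\,\mathcal Y_{i,m}\ge\frac1{12r}\qquad\text{whenever }M\le r^2|\mathcal N_o^r| .$$

Take $r$ just below $1/(12\epsilon)$. On large binary trees, such methods need $e^{\Omega(1/\epsilon)}$ iterations, which matches Theorem 1 up to logarithms in the exponent. On large $d$-dimensional grids they need $\Omega(\epsilon^{-(d+2)})$ iterations, which matches the unconstrained case of Theorem 2.

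## VI. Conclusions

Under summable influence, smooth policies and a uniform constraint qualification, local learning makes every agent nearly safe and nearly stationary on average over time in $O_\epsilon(\log N)$ iterations. For safety, this order is optimal. The guarantees are first-order and use the scaled residual. They assert neither global optimality nor feasibility of every iterate.

Three questions remain open:

- Is $\log N$ necessary for stationarity alone?
- Can methods that are not gradient-following avoid the exponential dependence on $1/\epsilon$?
- Can the extra factor $1/\epsilon$ in the constrained case of Theorem 2 be removed?

## VII. Analysis of Main Results

### A. Analysis of Theorem 1

We first record two estimates, both proved in Section VIII. Assumption 1 gives $\sum_kq^{d_{jk}}\le C$. For a joint direction $v$, write
$$\|v\|_k^2=\sum_{j\in\mathcal N_k^\kappa}q^{d_{jk}}\|v_j\|^2 .$$

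**Lemma 2 (Decay of derivatives).** Let $I$ be $F_k$ or $G_k$. Everywhere on $\Theta$,
$$\|\nabla_jI^H\|\le Cq^{d_{jk}},\qquad \|\nabla_j(I-I^H)\|\le\epsilon q^{d_{jk}},\qquad |I-I^H|\le\epsilon,$$
$$|\langle\nabla I^H,v\rangle|\le C\|v\|_k,\qquad |v^\top\nabla^2I^Hv|\le C\|v\|_k^2 .$$

Fix a stage. Define $\psi$ by $\psi(0)=0$ and $\psi'(x)=\mu_{\max}P_{[0,1]}(-x/\epsilon)$, and put
$$\phi_k=F_k^H+\mathbf 1[k\in\mathcal O]\,\psi(G_k^H-c_k),\qquad \Phi=\sum_k\phi_k .$$
Then $|\phi_k|\le CU$ and $\|\nabla_j\phi_k\|\le CUq^{d_{jk}}\mathbf 1[d_{jk}\le\kappa]$. Let $\Delta_{j,m}=\theta_{j,m+1}-\theta_{j,m}$, and let $\mathcal Y^H_j$ be the primal residual of $\mathcal L^H$.

**Lemma 3 (Sampling errors and residuals).** We always have $\|\hat g_{j,m}\|\le CU$ and $\mathcal R_{j,m},\mathcal V_{j,m}\le C$. There are events $\mathcal B_{j,m}$, determined by the end of iteration $m$ and of conditional probability at most $1/M_0$ given the earlier iterations, outside which
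$$\|\hat g_{j,m}-\nabla_j\Phi(\theta_m)\|\le\epsilon/4,\qquad |\hat G_{j,m}-G_j(\theta_m)|\le2\epsilon .$$
Define
$$Z_{j,m}=\frac{\|\Delta_{j,m}\|^2}{\eta^2\epsilon^2}+\frac U\epsilon\mathbf 1[\mathcal B_{j,m}].$$
Then

(a) $\mathcal Y^H_{j,m}\le C\epsilon(1+Z_{j,m})$ for $j\in\mathcal M$;

(b) $\mathcal R_{j,m}\le C\epsilon(1+Z_{j,m})$ for $j\in\mathcal O$;

(c) $\mathcal V_{j,m}\le C\epsilon(1+Z_{j,m})+C\,\mathbf 1[\mu_{j,m}=\mu_{\max}]$ for $j\in\mathcal O$.

Note that $Z_{j,m}\ge1$ if $j$ moves or $\mathcal B_{j,m}$ occurs, and $Z_{j,m}=0$ otherwise.

Call positive weights $w$, fixed at the start of a stage, *$\beta$-flat* if
$$\sum_{k\in\mathcal N_j^\kappa}q^{d_{jk}}|w_k-w_j|\le\beta w_j\qquad\text{for every }j\in\mathcal M .\tag{6}$$
Nothing is required at paused agents, so the weights may jump across a paused layer.

**Lemma 4 (Weighted ascent).** Suppose $w$ is $\beta$-flat with $\beta\le c\epsilon/U$. Conditionally on the history before the stage,
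$$\mathbb E\sum_{m\in\text{stage}}\sum_jw_jZ_{j,m}\le CUS\epsilon^{-2}\sum_jw_j .$$

*Proof.* Fix $m$ and omit it from $\Delta$, $\hat g$ and $\mathcal B$. The derivative $\psi'$ is bounded by $\mu_{\max}$ and is $(\mu_{\max}/\epsilon)$-Lipschitz. Taylor's formula and Lemma 2 therefore give
$$\phi_k(\theta_{m+1})-\phi_k(\theta_m)\ge\langle\nabla\phi_k(\theta_m),\Delta\rangle-CS\|\Delta\|_k^2 .$$
Multiply by $w_k$ and sum over $k$. Only mobile agents have $\Delta_j\ne0$, so (6) applies to every contributing $j$. With $\Phi_w=\sum_kw_k\phi_k$, we obtain
$$\Phi_w(\theta_{m+1})-\Phi_w(\theta_m)\ge\sum_jw_j\Big[\langle\nabla_j\Phi,\Delta_j\rangle-CU\beta\|\Delta_j\|-CS\|\Delta_j\|^2\Big].\tag{7}$$

The projection gives $\langle\hat g_j,\Delta_j\rangle\ge\|\Delta_j\|^2/\eta$ and $\|\Delta_j\|\le C\eta U$. By Lemma 3,
$$\langle\nabla_j\Phi,\Delta_j\rangle\ge\frac{\|\Delta_j\|^2}\eta-\frac\epsilon4\|\Delta_j\|-C\eta U^2\mathbf 1[\mathcal B_j].$$
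The trigger ensures $\epsilon\|\Delta_j\|\le\|\Delta_j\|^2/\eta$. Choose the constants so that $CU\beta\le\epsilon/4$ and $CS\le1/(4\eta)$ in (7). Its bracket is then at least
$$\frac{\|\Delta_j\|^2}{4\eta}-C\eta U^2\mathbf 1[\mathcal B_j].$$

Sum over the stage. We have $|\Phi_w|\le CU\sum_jw_j$ and $\eta U\le1$, and each agent has at most one bad event in expectation. Hence
$$\mathbb E\sum_{m,j}w_j\|\Delta_{j,m}\|^2\le C\eta U\sum_jw_j .$$
Divide by $\eta^2\epsilon^2$. The bad events add at most $(U/\epsilon)\sum_jw_j$ to the sum in the statement. ∎

**Lemma 5 (Weighted multipliers).** Suppose Assumption 4 holds and $w$ is $\beta$-flat with $\beta\le c$. At every iteration of the stage,
$$\sum_kw_k\mu_{k,m}\le C\sum_jw_j(1+\epsilon Z_{j,m}).$$

*Proof.* Let $v$ be the direction of Assumption 4 at $\theta_m$, and omit $m$. By Lemma 3(a),
$$\sum_{j\in\mathcal M}w_j\langle\nabla_j\mathcal L^H,v_j\rangle\le C\epsilon\sum_jw_j(1+Z_j).\tag{8}$$
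By Lemma 2, the objectives contribute at least $-C\sum_jw_j$ to the left side.

Consider $k$ with $\mu_k>0$. Then $k\in\mathcal O$, so by (2) every agent on which $G_k^H$ depends is mobile, including $k$ itself. By (6) and Lemma 2,
$$\sum_{j\in\mathcal M}w_j\langle\nabla_jG_k^H,v_j\rangle\ge w_k\big(\langle\nabla G_k,v\rangle-C\epsilon-C\beta\big).\tag{9}$$
Also $\hat G_k<c_k$ by (3). Outside $\mathcal B_k$, this gives $G_k\le c_k+2\epsilon\le c_k+\xi$, so the right side of (9) is at least $w_k\xi/2$. On $\mathcal B_k$, it is at least $-Cw_k$, and $\mu_k\le U\le\epsilon Z_k$.

In either case, constraint $k$ contributes at least $w_k(\xi\mu_k/2-C\epsilon Z_k)$ to the left side of (8). Sum over $k$ and rearrange. ∎

The next lemma produces flat weights that are comparable to the priorities, on any network.

**Lemma 6 (Layers).** Every stage of Algorithm 1 satisfies (2). The weights $w_j=Q^{\kappa(\ell_j-p_j)}$ are $0$-flat, and
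$$w_j\le\omega_j\le\Gamma w_j .$$

*Proof.* We first show that $\omega_k\le Q\omega_j$ whenever $j$ and $k$ are adjacent. This holds initially. If it holds before the update (5), then $\omega_k^+\le2\omega_k$ and $\omega_j^+\ge2\omega_k/Q$, so it holds afterwards.

It follows that $d_{jk}\le\kappa$ implies $|\ell_j-\ell_k|\le1$. If in addition $1\le p_j\le n-2$, then $p_k=p_j+\ell_k-\ell_j$, and so $w_k=w_j$. This is $0$-flatness. If $2\le p_j\le n-3$, the same identity gives $1\le p_k\le n-2$, which is (2). Finally,
$$w_j\le Q^{\kappa\ell_j}\le\omega_j<Q^{\kappa(\ell_j+1)}\le\Gamma w_j .\qquad∎$$

*Proof of Theorem 1.* Fix an epoch, condition on its past, and let $W=\sum_j\omega_j$. In each stage, take the weights of Lemma 6. By Lemma 4 and the choice of $M_0$,
$$\frac1{M_0}\mathbb E\sum_{m\in\text{stage}}\sum_jw_jZ_{j,m}\le\frac{C\epsilon}\Gamma W .\tag{10}$$
For alarms caused by moves, we have $\omega_j\mathbf 1[j\text{ moves}]\le\Gamma w_jZ_{j,m}$. In safety mode, $\mu_{\max}=\Gamma/\epsilon$, so Lemma 5 also gives
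$$\sum_j\omega_j\mathbf 1[\mu_{j,m}=\mu_{\max}]\le\epsilon\sum_jw_j\mu_{j,m}\le C\epsilon\sum_jw_j(1+\epsilon Z_{j,m}).$$
Apply (10) and average over the $n$ stages. In either mode,
$$\mathbb E\sum_j\omega_jx_j\le C\epsilon W .$$
Bounding the maximum in (5) by a sum now yields
$$\mathbb E\sum_j\omega_j^+\le\Big(1+C\epsilon+\frac{2D}Q\Big)W\le e^{C\epsilon}W .$$

The final total priority thus has expectation at most $Ne^{C\epsilon J}$. By Markov's inequality, it is at most $(2N/\delta)e^{C\epsilon J}$ with probability at least $1-\delta/2$.

Let $\bar x_i$ be the fraction of all $M$ iterations in which $i$ records an alarm. Since $1+x\ge2^x$ on $[0,1]$, the final priority of $i$ is at least $2^{J\bar x_i}$. On the event above, therefore,
$$\max_i\bar x_i\le C\Big(\epsilon+\frac{\ln(2N/\delta)}J\Big)\le C\epsilon .$$

Next, let $T_i=\sum_m\mathbf 1[\mathcal B_{i,m}]$. Successive conditioning gives $\mathbb E\,2^{T_i}\le e^{M/M_0}$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
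$$\max_iT_i\le C\big(M/M_0+\ln(2N/\delta)\big)\le C\epsilon M .$$

Finally, each agent lies outside $\mathcal O$ in exactly four of the $n$ stages of each epoch. So, with probability at least $1-\delta$, every agent $i$ has a $1-C\epsilon$ fraction of iterations in which it belongs to $\mathcal O$, records no alarm, and has $Z_{i,m}=0$.

At these iterations, Lemma 3 gives $\mathcal R_{i,m}\le C\epsilon$, and in safety mode also $\mathcal V_{i,m}\le C\epsilon$. At the other iterations, both quantities are at most $C$. This proves the two high-probability bounds.

For the scaling factors, apply Lemmas 4 and 5 with $w\equiv1$ in each stage, and use $\sum_i\Lambda_i\le N+C\sum_k\mu_k$. The bound on $M=JnM_0$ follows from $S\le U/\epsilon$ and
$$\ln\Gamma=\kappa n\ln Q\le C\epsilon^{-1}\ln^2(1/\epsilon).\qquad∎$$

*Proof of Corollary 1.* Let $C'$ be the constant in Theorem 1(ii) for the parameters $\xi/2$ and $R+1$. If $C'\epsilon\le\xi/2$, the thresholds $c_i+C'\epsilon$ satisfy the assumptions with these parameters. With probability at least $1-\delta$, the theorem gives
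$$\frac1M\sum_m\big(c_i+C'\epsilon-G_i(\theta_m)\big)\le C'\epsilon\qquad\text{for all }i.\qquad∎$$

### B. Analysis of Theorem 2

*Proof.* Fix a constant $\alpha>0$ with $qbe^\alpha<1$. For $0<\beta\le\alpha$, let $w_j=e^{-\beta d_{ij}}$. The triangle inequality and convexity give
$$|w_k-w_j|\le w_j(e^{\beta d_{jk}}-1)\le w_j\frac\beta\alpha e^{\alpha d_{jk}} .$$
By Assumption 1, these weights are $C\beta$-flat.

Take $\beta=c\epsilon/U$ in Lemma 4 and keep only the term $j=i$. This gives
$$\mathbb E\sum_{m=1}^MZ_{i,m}\le CM_\star\qquad\text{for every }i.\tag{11}$$
If $Z_{i,m}=0$, agent $i$ does not move and $\mathcal R_{i,m}\le C\epsilon$. Otherwise $Z_{i,m}\ge1$. So (11) bounds the expected number of exceptional iterations. The average bound follows from (11) and Lemma 3(b).

For (ii), take $\beta=c$ in Lemma 5. For some constant $C'$,
$$\mu_{i,m}\le C'\,\mathrm{vol}(c)+C'\epsilon\sum_je^{-cd_{ij}}Z_{j,m}.$$
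If $\mu_{\max}\ge2C'\,\mathrm{vol}(c)$, it follows that
$$\mathbf 1[\mu_{i,m}=\mu_{\max}]\le\frac\epsilon{\mathrm{vol}(c)}\sum_je^{-cd_{ij}}Z_{j,m}.$$
By (11), the expected number of iterations with $\mu_{i,m}=\mu_{\max}$ is at most $C\epsilon M_\star$. Both claims now follow from Lemma 3(c). ∎

### C. Analysis of Theorem 3

Both lower bounds use the following policies. Each agent has a single state and actions $\{0,1\}$, and $\kappa_p=1$. Orient the edges arbitrarily. The tail of edge $e$ holds a scalar parameter $\vartheta_e$, viewed as a flow along $e$. Let $z_k$ be the net inflow at $k$, and set
$$\pi_k(1)=h(z_k),\qquad h(z)=\frac1{1+e^{-1-z}} .$$
The derivatives of $\log\pi_k$ satisfy Assumption 3 with constants depending only on the degree.

*Proof.* Restrict each $\vartheta_e$ to $[-1,1]$. Take $\gamma=1/4$, $f_k=0$ and $g_k=(1-\gamma)a_k$, so that $G_k=h(z_k)$. Assumption 1 holds with $A=3$ and $b=2$. Let $h_0=\min_{[-3,3]}h'>0$.

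For each agent $i$, define instance $i$ by $c_k=h(1/2)$ for $k\in\mathcal N_i^{r+1}$, and $c_k=-1$ elsewhere.

We first verify Assumption 4. By the girth condition, each $k\ne i$ in $\mathcal N_i^{r+1}$ has one neighbor closer to $i$ and two farther from $i$. Send one unit toward $i$ along every edge whose endpoints have different distances from $i$. This defines $\theta^\circ$ with $z_k^\circ\ge1$ throughout $\mathcal N_i^{r+1}$.

Put $v=(\theta^\circ-\theta)/4$ and $\xi=h_0/16$. Then $\theta+v\in\Theta$ and $\|v_j\|\le1$. If $G_k\le c_k+\xi$, then $k\in\mathcal N_i^{r+1}$ and $z_k\le3/4$, so
$$\langle\nabla G_k,v\rangle=h'(z_k)(z_k^\circ-z_k)/4\ge\xi .$$

Now consider an edge $e$ with endpoints $i$ and $j$. Its holder sees the same thresholds within $r$ hops in instances $i$ and $j$. The expected time average of $\vartheta_e$ is therefore the same in both instances.

Write $\mathbb E_i$ for expectation in instance $i$, and $\bar z_i$ for the time average of $z_i$. Each edge enters the inflows of its two endpoints with opposite signs, so
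$$\sum_i\mathbb E_i\,\bar z_i=0 .$$
Choose $i$ with $\mathbb E_i\bar z_i\le0$. In instance $i$, we have $\mathcal V_i\ge h_0(1/2-z_i)$. The claim follows with $c_*=h_0/2$. ∎

### D. Analysis of Theorem 4

*Proof.* Let the edge parameters be unrestricted. Give agent $o$ one more parameter $y\in\mathbb R$, and add $y/r$ to $z_o$. Take $f_k=(1-\gamma)a_k$ and no constraints. Then $\mathcal L=\sum_kh(z_k)$ and $\mathcal Y_i=\|\nabla_i\mathcal L\|$.

Write $u=h'$. This function is positive, is decreasing on $[0,\infty)$, and satisfies $|u'|\le1/10$ and $u(0)>0.19$. For an edge $e$ from $l$ to $k$,
$$\partial_e\mathcal L=u(z_k)-u(z_l),\qquad \partial_y\mathcal L=u(z_o)/r .$$
With step sizes $\eta_{kl}$ and $\eta_y$, one iteration gives
$$z_k^+=z_k+\sum_{l:\,d_{kl}=1}\eta_{kl}\big(u(z_k)-u(z_l)\big)+\mathbf 1[k=o]\,\eta_y\,u(z_o)/r^2 .$$

Suppose all $z_l\ge0$. Then $u(z_k)-u(z_l)\ge u(z_k)-u(0)\ge-z_k/10$, and so $z_k^+\ge0$. Thus all $z_k$ remain nonnegative.

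The edge terms cancel in $\sum_kz_k$, so this sum grows by at most $u(0)/r^2$ per iteration. For $M\le r^2|\mathcal N_o^r|$, it never exceeds $u(0)|\mathcal N_o^r|$. Hence, for some $k\in\mathcal N_o^r$, the expected time average of $z_k$ is at most $u(0)$. The expected time average of $u(z_k)$ is then at least $0.9\,u(0)$.

Along a shortest path from $o$ to $k$,
$$u(z_k)\le r\,|\partial_y\mathcal L|+\sum_{e\in\text{path}}|\partial_e\mathcal L| .$$
The path has at most $r$ edges, and each partial derivative is bounded by the residual of its holder. Averaging gives
$$0.9\,u(0)\le2r\max_i\frac1M\sum_m\mathbb E\,\mathcal Y_{i,m}.$$
Since $0.45\,u(0)>1/12$, the theorem follows. ∎

## VIII. Appendix

### A. Proof of Lemma 1

For $u\le t$, consider the actions $a_{l,u}$ with $d_{kl}\le\kappa_p(t-u)$ and the states $s_{l,u}$ with $d_{kl}\le\kappa_p(t-u+1)$. An action is drawn from states within $\kappa_p$ hops. A state is drawn from its own agent's previous action and from previous states within one hop. Since $\kappa_p\ge1$, this collection contains all the inputs of each of its members.

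The law of the collection therefore involves only the policies of agents within $\kappa_pt$ hops of $k$. These policies use parameters within $\kappa_p(t+1)$ hops of $k$, which proves the first claim.

For $r_{k,t}\in\{f_{k,t},g_{k,t}\}$, differentiating the finite sum over trajectories gives $\nabla_j\mathbb E\,r_{k,t}=\mathbb E[r_{k,t}\zeta_{j,t}]$. By the first claim, this vanishes when $d_{jk}>\kappa_p(t+1)$. Summing over $k$ and $t$ gives (1). ∎

### B. Proof of Lemma 2

Assumption 3 gives $\|\zeta_{j,t}\|\le C(t+1)$. Put $\lambda=\gamma q^{-\kappa_p}<1$. Since $q<1$,
$$\gamma^t\,\mathbf 1[d_{jk}\le\kappa_p(t+1)]\le C\lambda^tq^{d_{jk}}.\tag{12}$$
By Lemma 1, $\gamma^t\|\nabla_j\mathbb E\,r_{k,t}\|\le C(t+1)\lambda^tq^{d_{jk}}$. Summing over $t<H$ gives the first bound. Summing over $t\ge H$ gives the second, for $C_1$ large enough. The third follows from $|I-I^H|\le R\gamma^H/(1-\gamma)$. The fourth follows from the first by Cauchy–Schwarz.

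For the Hessian, fix $t<H$, and let $v^t$ be the restriction of $v$ to $\mathcal N_k^{\kappa_p(t+1)}$. By Lemma 1, we may replace $v$ by $v^t$ when differentiating $\mathbb E\,r_{k,t}$. Let $\ell'$ and $\ell''$ be the first two derivatives, in direction $v^t$, of the log-likelihood of the trajectory up to time $t$. Then
$$v^\top\big(\nabla^2\mathbb E\,r_{k,t}\big)v=\mathbb E\big[r_{k,t}\big((\ell')^2+\ell''\big)\big].$$

Each policy involves at most $Ab^{\kappa_p}$ parameter blocks, and each block enters at most that many policies. Hence $|\ell''|\le C(t+1)\|v^t\|^2$.

The derivative $\ell'$ is a sum of one score term per action. When the actions are revealed one at a time, these terms are martingale differences, so they are orthogonal. The same counting gives $\mathbb E(\ell')^2\le C(t+1)\|v^t\|^2$. Multiply by $\gamma^t$, sum over $t<H$, and apply (12). ∎

### C. Proof of Lemma 3

The bracket in (1) has norm at most
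$$CU\sum_t(t+1)\gamma^tb^{\kappa_p(t+1)}\le CU .$$
Lemma 2 gives $\|\nabla_j\mathcal L\|\le C\Lambda_j$, and $|G_j-c_j|\le C$. This proves the bounds that always hold.

Let $\mathcal B_{j,m}$ be the event that at least one of the following fails:
$$\|\hat g_{j,m}-\nabla_j\mathcal L^H(\theta_m,\mu_m)\|\le\epsilon/8,\qquad \max_{k\in\mathcal N_j^\kappa}|\hat G_{k,m}-G_k^H(\theta_m)|\le c\epsilon/S .$$
By Pinelis's inequality [15], the mean of $K$ independent centered Euclidean vectors of norm at most $a$ has norm exceeding $x$ with probability at most $2e^{-Kx^2/(2a^2)}$. Apply this to the first batch, and then to the second batch conditionally on the first. Since $U\le S$,
$$\Pr(\mathcal B_{j,m}\mid\text{earlier iterations})\le2(1+Ab^\kappa)\,e^{-cK\epsilon^2/S^2}\le1/M_0$$
for $C_3$ large enough.

The gradient $\nabla_j\Phi$ equals $\nabla_j\mathcal L^H$ evaluated at the multipliers obtained from (3) with $G_k^H$ in place of $\hat G_k$. Outside $\mathcal B_{j,m}$, these differ from $\mu_{k,m}$ by at most $c\epsilon$ for $k\in\mathcal N_j^\kappa$. For small $c$, Lemma 2 gives $\|\nabla_j\Phi-\nabla_j\mathcal L^H\|\le\epsilon/8$. Both stated error bounds follow.

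(a) Omit $m$. For $\theta'\in\Theta_j$ with $\|\theta'-\theta_j\|\le1$, the projection inequality $\langle\eta\hat g_j-\sigma_j,\theta'-\theta_j-\sigma_j\rangle\le0$ yields
$$\langle\hat g_j,\theta'-\theta_j\rangle\le\big(\|\hat g_j\|+1/\eta\big)\|\sigma_j\|\le C\|\sigma_j\|/\eta .$$
A mobile agent has either $\|\sigma_j\|<\eta\epsilon$ or $\sigma_j=\Delta_j$. In both cases, $\|\sigma_j\|/\eta\le\epsilon(1+Z_j)$. This proves (a) outside $\mathcal B_j$. On $\mathcal B_j$, we have $\mathcal Y_j^H\le CU\le C\epsilon Z_j$.

(b) Let $j\in\mathcal O$. By (3), $\mu_j=0$ when $\hat G_j\ge c_j$, and $\mu_j=\mu_{\max}$ when $\hat G_j\le c_j-\epsilon$. In the remaining case, $|\hat G_j-c_j|<\epsilon$. In all three cases, $\mathcal X_j\le\epsilon+|\hat G_j-G_j|$.

Lemma 2 also gives $\mathcal Y_j\le\mathcal Y_j^H+C\epsilon\Lambda_j$. Together with (a), this proves (b) outside $\mathcal B_j$. On $\mathcal B_j$, use $\mathcal R_j\le C\le C\epsilon Z_j$.

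(c) If $j\in\mathcal O$ and $\mu_j<\mu_{\max}$, then $\hat G_j>c_j-\epsilon$. Outside $\mathcal B_j$, this gives $\mathcal V_j\le3\epsilon$. In the remaining cases, use $\mathcal V_j\le C$. ∎
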